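\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf A short proof of the $h^{3/2}$ error estimates for a Neumann interface optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider a linear-quadratic elliptic control problem on a convex polygon, in which a box-constrained control prescribes the flux jump across a closed $C^2$ interface. Zhang, Ito and Li discretized it by conforming linear immersed finite elements and piecewise constant controls. They gave $L^2$ error estimates of order $h^{3/2}$ for the state, the adjoint state and the postprocessed control. We give a shorter proof of these estimates. As in their work, the mesh is fine enough to resolve the interface, and the function that corrects for the flux jump is held fixed during the optimization. The mesh may be Cartesian or, more generally, quasi-uniform without obtuse angles. The unknown discrete control is removed from a single duality identity by monotonicity, and the kinks of the optimal control are handled by Rolle's theorem. No assumption on the active set is needed, and the source term and the desired state need only be square integrable.

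\medskip
\noindent\textbf{Keywords:} interface control, immersed finite element, postprocessing, a priori error estimate.

\noindent\textbf{AMS:} 49J20, 49M25, 65N15, 65N30.

\section{Introduction}

When a diffusion process takes place in two adjacent materials, it can be steered by a source placed on the curve between them. The control is then the jump of the flux, and one speaks of a Neumann interface control problem. Two features affect its approximation. The gradient of the state jumps across the interface, and the optimal control has kinks where it reaches its bounds.

The first feature can be treated on a mesh that ignores the interface. The immersed finite element method (IFEM) of Li, Lin and Wu \cite{LLW} builds the homogeneous jump conditions into the shape functions. Gong, Li and Li \cite{GLL} added a correction function for nonhomogeneous jumps. An analysis of the nonconforming IFE space under piecewise $H^2$ regularity is given in \cite{JWCL}.

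For the second feature there are two established techniques. Variational discretization \cite{Hinze} leaves the control undiscretized. It has been combined with unfitted Nitsche methods in \cite{YWX,WYX}, and applied to controls on curves in three dimensions in \cite{LV}. The postprocessing of Meyer and Rösch \cite{MR} computes a piecewise constant control and then projects the discrete adjoint state; see \cite{APR,KP} for Neumann boundary control. Its usual analysis shows that the discrete control is superclose to an interpolant of the exact one. For this it assumes that the cells containing kinks have total measure $O(h)$.

Zhang, Ito and Li \cite{ZIL} combined postprocessing with the IFEM. Their main result, \cite[Theorem 4.3]{ZIL}, gives the order $h^{3/2}$ for all three variables. The proof uses an error estimate for the state equation, a duality argument for a nonhomogeneous interface problem, inverse and stability estimates, and three lemmas leading to supercloseness. It also uses the assumption on the kinks, $W^{2,\infty}(\Gamma)$ regularity of the adjoint state, and $H^3$ regularity of a lifting of the optimal control.

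In this paper we prove that theorem, for the same scheme, without these ingredients. We test the state error with its own dual solution. Since the projection formula is monotone, the discrete control drops out of the resulting identity, and only consistency errors remain. The one nonlinear consistency error is bounded by Rolle's theorem. From the theory of interface problems we use only piecewise $H^2$ regularity and the first order approximation property of the IFE space, both for homogeneous jumps. These two facts are also taken as known in \cite{ZIL}.

Both ideas have antecedents. Comparison with the Galerkin projection of the exact adjoint state is standard for variational discretization; see \cite{Hinze} and \cite[Theorem 4.1]{WYX}. Monotonicity of the projection is applied to the reduced optimality system in \cite{GKVW}. The use of Rolle's theorem between level crossings, followed by an interpolation argument, is borrowed from the study of truncation in Sobolev and Besov spaces \cite{BM,Oswald,Savare}. Our contribution is to combine them so that they replace the supercloseness analysis.

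Section~\ref{sec:model} states the problem and Section~\ref{sec:num} the discretization. The main theorem is proved in Section~\ref{sec:error}, and Section~\ref{sec:con} concludes. For completeness, an appendix verifies the approximation property in the norms used here.

\section{Model problem}\label{sec:model}

\subsection{Constraint equation}

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon and $\Gamma\subset\Omega$ a simple closed $C^2$ curve. Denote its interior by $\Omega^-$ and put $\Omega^+=\Omega\setminus\overline{\Omega^-}$. The unit normal $\mathbf n$ points into $\Omega^+$, and $[v]=v^--v^+$ on $\Gamma$. The coefficient $\beta$ equals a constant $\beta^\pm>0$ in $\Omega^\pm$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\Gamma$ for those of $L^2(\Gamma)$. Functions on $\Gamma$ are regarded as periodic functions of arclength, and a prime denotes the arclength derivative. For functions that are $H^1$ on each subdomain, let
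\[
a(y,v)=\sum_{\pm}\int_{\Omega^\pm}\beta^\pm\nabla y\cdot\nabla v\,dx .
\]
Given $f\in L^2(\Omega)$ and $u\in L^2(\Gamma)$, the state $y\in H_0^1(\Omega)$ is defined by
\begin{equation}\label{state}
a(y,v)=(f,v)+\langle u,v\rangle,\qquad\forall v\in H_0^1(\Omega).
\end{equation}
This is the weak form of $-\nabla\cdot(\beta\nabla y)=f$ with $[y]=0$ and $[\beta\partial_{\mathbf n}y]=u$.

For $g\in L^2(\Omega)$, let $z=Ag\in H_0^1(\Omega)$ solve $a(v,z)=(g,v)$ for all $v\in H_0^1(\Omega)$. The classical regularity theorem (\cite[Theorem 2.1]{CZ}; see also \cite[Theorem 1]{JWCL}) states that
\begin{equation}\label{reg}
\|z\|_{H^2(\Omega^+)}+\|z\|_{H^2(\Omega^-)}\le C\|g\|,\qquad [z]=[\beta\partial_{\mathbf n}z]=0 .
\end{equation}
In particular $z\in W^{1,8}(\Omega)$. The trace theorem and Morrey's inequality therefore give
\begin{equation}\label{reg2}
\|z\|_{H^{3/2}(\Gamma)}+\|\beta\partial_{\mathbf n}z\|_\Gamma+\|z\|_{C^{0,3/4}(\overline\Omega)}\le C\|g\| .
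\end{equation}

\subsection{Cost functional}

Fix $y_d\in L^2(\Omega)$, $\alpha>0$ and real numbers $u_a<u_b$.

\medskip
\noindent\textbf{Problem $(\mathbf P)$.} Minimize $\frac12\|y-y_d\|^2+\frac\alpha2\|u\|_\Gamma^2$ subject to \eqref{state} and $u_a\le u\le u_b$ a.e.\ on $\Gamma$.

\subsection{Optimality system}

Define
\[
\Phi(t)=\min\{u_b,\max\{u_a,-t/\alpha\}\},\qquad t\in\mathbb R .
\]
This function is nonincreasing, has Lipschitz constant $1/\alpha$, and is piecewise affine with two breakpoints.

Problem $(\mathbf P)$ is strictly convex and has a unique solution $(y^*,u^*)$. With $p^*=A(y^*-y_d)$, the gradient of the reduced cost at $u^*$ is $\alpha u^*+p^*|_\Gamma$. The first order condition \cite{Tro} is thus
\begin{equation}\label{opt}
u^*=\Phi(p^*)\quad\text{on }\Gamma .
\end{equation}
Put
\[
M=\|f\|+\|y_d\|+\|u^*\|_\Gamma .
\]
The energy estimate for \eqref{state}, the bound \eqref{reg2} and the inequality $|(u^*)'|\le|(p^*)'|/\alpha$ yield, in turn, the three bounds in
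\begin{equation}\label{apriori}
\|y^*-y_d\|+\|p^*\|_{H^{3/2}(\Gamma)}+\|u^*\|_{H^1(\Gamma)}\le CM .
\end{equation}

\section{Numerical approximation}\label{sec:num}

\subsection{The immersed finite element method}\label{sec:ifem}

Let $\mathcal T_h$ be a shape-regular, quasi-uniform triangulation of $\Omega$ without obtuse angles, such as the Cartesian triangulation of \cite{ZIL}. Its mesh size $h$ is small enough in terms of the geometry. As usual for the IFEM, the mesh is assumed to resolve $\Gamma$: every edge either lies in one of $\overline{\Omega^\pm}$, or has an endpoint in each of $\Omega^\pm$ and meets $\Gamma$ in exactly one \emph{crossing point}. An \emph{interface element} is one with a vertex in each of $\Omega^\pm$. The union $\Omega_\Gamma$ of these elements has area $O(h)$. We write $I_h$ for standard linear nodal interpolation. Constants $C$ depend only on $\Omega$, $\Gamma$, $\beta^\pm$, $\alpha$ and the mesh regularity.

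The crossing points and the mesh vertices on $\Gamma$ divide $\Gamma$ into open arcs $\Gamma^i$ of length at most $Ch$. No lower bound on these lengths is required. The chords $\Gamma_h^i$ form a simple closed polygon $\Gamma_h$, with outer normal $\mathbf n_h$. Let $\pi_h:\Gamma\to\Gamma_h$ map each arc onto its chord at the constant speed $\tau_h=|\Gamma_h^i|/|\Gamma^i|$. Then
\begin{equation}\label{geom}
|\pi_h(x)-x|\le Ch^2,\qquad |\mathbf n_h\circ\pi_h-\mathbf n|\le Ch,\qquad 0\le1-\tau_h\le Ch^2 .
\end{equation}
The first two bounds come from linear interpolation of the arclength parametrization $\gamma$. For the third, integrate $\gamma'(s)\cdot\gamma'(t)=1-\frac12|\gamma'(s)-\gamma'(t)|^2$ over $\Gamma^i\times\Gamma^i$. For $v$ defined on $\Gamma_h$ we write $\hat v=v\circ\pi_h$, so that $\langle u,v\rangle_{\Gamma_h}=\langle\tau_h\hat u,\hat v\rangle$.

We use the conforming IFE space $H_h\subset H_0^1(\Omega)\cap C(\overline\Omega)$ of \cite{LLW,GLL}. A function in $H_h$ is determined by its values at the mesh vertices, and is affine on non-interface elements. An interface element $T$ is split by its chord into two parts $T^\pm$. The vertex values first determine a \emph{local IFE function}, which is affine on $T^\pm$ and has continuous value and flux across the chord. At each crossing point, the values of the two adjacent local functions are averaged. If one of $T^\pm$ is a quadrilateral, it is cut by a diagonal, chosen so that every subtriangle has an angle bounded away from $0$ and $\pi$. The values are then interpolated linearly on the subtriangles.

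The approximation property of this space reads
\begin{equation}\label{approx}
\inf_{v_h\in H_h}\|Ag-v_h\|_{H^1(\Omega)}\le Ch\|g\|,\qquad\forall g\in L^2(\Omega);
\end{equation}
see the appendix. Define $A_hg\in H_h$ by $a(v_h,A_hg)=(g,v_h)$ for all $v_h\in H_h$.

\begin{lemma}\label{lem:fe}
For $g\in L^2(\Omega)$, $z=Ag$ and $z_h=A_hg$,
\begin{align}
\|z-z_h\|+h\|z-z_h\|_{H^1(\Omega)}&\le Ch^2\|g\|,\label{fe1}\\
\|z-z_h\|_\Gamma+\|z-\hat z_h\|_\Gamma&\le Ch^{3/2}\|g\|.\label{fe2}
\end{align}
\end{lemma}

\begin{proof}
The method is conforming, so \eqref{fe1} follows from \eqref{approx} by C\'ea's lemma and the Aubin--Nitsche argument. Fix a $C^1$ vector field $\mathbf b$ on $\overline\Omega$ that extends $\mathbf n$. By \eqref{geom}, $\mathbf b\cdot\mathbf n_h\ge\frac12$ on $\Gamma_h$. The divergence theorem for $v^2\mathbf b$ inside $\Gamma$ and inside $\Gamma_h$ gives
\[
\|v\|_\Gamma^2+\|\hat v\|_\Gamma^2\le C\|v\|\,\|v\|_{H^1(\Omega)},\qquad\forall v\in H^1(\Omega).
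\]
Take $v=z-z_h$, and note that $|z-\hat z|\le C(h^2)^{3/4}\|g\|$ on $\Gamma$ by \eqref{reg2} and \eqref{geom}.
\end{proof}

The discrete state in \cite{ZIL} also contains a correction function. Let $d$ be the signed distance to $\Gamma$, positive in $\Omega^+$; it is $C^2$ near $\Gamma$. Let $x^*$ be the point of $\Gamma$ nearest to $x$, and let $\chi$ be the indicator function of $\Omega^-$. For $w\in H^1(\Gamma)$ put
\begin{equation}\label{sigma}
\tilde y_w(x)=\frac{w(x^*)\,d(x)}{\beta^-},\qquad
y_{\sigma w}=\begin{cases}\chi I_h\tilde y_w-I_h(\chi\tilde y_w)&\text{in }\Omega_\Gamma,\\0&\text{elsewhere.}\end{cases}
\end{equation}
At the order $h^{3/2}$ this correction can be treated as a perturbation.

\begin{lemma}\label{lem:sigma}
For $w\in H^1(\Gamma)$, $\sigma=y_{\sigma w}$ and $g\in L^2(\Omega)$,
\[
|(\sigma,g)-a(\sigma,A_hg)|\le Ch^{3/2}\|w\|_{H^1(\Gamma)}\|g\| .
\]
\end{lemma}

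\begin{proof}
Normalize $\|w\|_{H^1(\Gamma)}=1$, so that $\|w\|_{C^{0,1/2}(\Gamma)}\le C$. Each edge of $\partial\Omega_\Gamma$ lies in one of $\overline{\Omega^\pm}$. On such an edge the two terms defining $\sigma$ cancel at all points off $\Gamma$. Hence $\sigma\in H^1(\Omega^\pm)$. The nodal values of $\tilde y_w$ in $\Omega_\Gamma$ are $O(h)$, so the piecewise gradient of $\sigma$ is bounded, and its $L^2$ norm is $O(h^{1/2})$.

The jump $[\sigma]$ vanishes outside $\Omega_\Gamma$. If $x\in\Gamma$ lies in an interface element with vertices $x_j$ and barycentric coordinates $\lambda_j$, then
\[
\beta^-I_h\tilde y_w(x)=\sum_j\lambda_j(x)\big(w(x_j^*)-w(x)\big)d(x_j)+w(x)(I_hd-d)(x).
\]
The sum is $O(h^{1/2}\cdot h)$ and the last term is $O(h^2)$. Thus $|[\sigma]|\le|I_h\tilde y_w|\le Ch^{3/2}$.

With $z=Ag$ and $z_h=A_hg$, Green's formula on $\Omega^\pm$ gives
\[
(\sigma,g)-a(\sigma,z_h)=a(\sigma,z-z_h)-\langle[\sigma],\beta\partial_{\mathbf n}z\rangle .
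\]
Both terms are at most $Ch^{3/2}\|g\|$ in modulus, by \eqref{fe1} and \eqref{reg2}.
\end{proof}

\subsection{Discretization of the optimal control problem}

Let $U_{ad}^h$ consist of the functions on $\Gamma_h$ that are constant on each chord and take values in $[u_a,u_b]$. Fix $w\in H^1(\Gamma)$.

\medskip
\noindent\textbf{Problem $(\mathbf P_h)$.} Minimize $\frac12\|y_h-y_d\|^2+\frac\alpha2\|u_h\|_{L^2(\Gamma_h)}^2$ over $u_h\in U_{ad}^h$ and $y_h=q_h+y_{\sigma w}$ with $q_h\in H_h$, subject to
\begin{equation}\label{dstate}
a(q_h,v_h)=(f,v_h)+\langle u_h,v_h\rangle_{\Gamma_h}-a(y_{\sigma w},v_h),\qquad\forall v_h\in H_h .
\end{equation}

\noindent\textbf{Remark 1.} The correction does not vary with $u_h$. The scheme analyzed in \cite{ZIL} is the case $w=u^*$: its optimal state is $y_h^*=q_h^*+y_{\sigma u^*}$, see \cite[Theorem 3.4]{ZIL}. Allowing any fixed $w$ costs nothing and includes the choice $w=0$, which requires no knowledge of $u^*$.

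\medskip
Problem $(\mathbf P_h)$ is strictly convex and has a unique solution $(y_h^*,u_h^*)$. Let $p_h^*=A_h(y_h^*-y_d)$. A variation $\delta u$ of the control changes the state by some $\delta y\in H_h$, and $(y_h^*-y_d,\delta y)=a(\delta y,p_h^*)=\langle\delta u,p_h^*\rangle_{\Gamma_h}$. Hence
\[
\langle\alpha u_h^*+p_h^*,u_h-u_h^*\rangle_{\Gamma_h}\ge0,\qquad\forall u_h\in U_{ad}^h .
\]
Let $P_h$ replace a function on $\Gamma$ by its mean value on each arc. Read chord by chord, the last inequality says that
\begin{equation}\label{dopt}
\hat u_h^*=\Phi(P_h\hat p_h^*).
\end{equation}
The postprocessed control is $\tilde u_h^*=\Phi(p_h^*|_\Gamma)$.

\section{A Priori Error Estimates}\label{sec:error}

\begin{theorem}\label{thm:main}
Under the assumptions of Sections~\ref{sec:model} and \ref{sec:ifem}, the solutions of $(\mathbf P)$ and $(\mathbf P_h)$ satisfy
\begin{multline}\label{main}
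\|u^*-\tilde u_h^*\|_\Gamma+\|y^*-y_h^*\|+\|p^*-p_h^*\|_\Gamma+\|p^*-p_h^*\|\\
\le Ch^{3/2}\big(\|f\|+\|y_d\|+\|u^*\|_\Gamma+\|w\|_{H^1(\Gamma)}\big).
\end{multline}
For $w=u^*$, the term $\|w\|_{H^1(\Gamma)}$ may be omitted.
\end{theorem}

The case $w=u^*$ contains the three estimates of \cite[Theorem 4.3]{ZIL}. Their right-hand side has the stronger norms $\|u^*\|_{H^{1/2}(\Gamma)}$ and $\|y_d\|_{C^{0,\lambda}(\overline\Omega)}$, and in addition the $H^3$ norm of $\tilde y_{u^*}$ near $\Gamma$.

The proof needs one more lemma, which concerns periodic functions of one variable. It takes the place of the assumption on the kinks. A function may cross a level many times, but the sum of its slopes at the crossings is controlled by its second derivative.

\begin{lemma}\label{lem:rolle}
For $v\in H^{3/2}(\Gamma)$ and $z\in H^1(\Gamma)$,
\[
|\langle\Phi(v)-\Phi(P_hv),z\rangle|\le Ch^{3/2}\|v\|_{H^{3/2}(\Gamma)}\|z\|_{H^1(\Gamma)} .
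\]
\end{lemma}

\begin{proof}
First let $v$ be a nonconstant trigonometric polynomial, so that it takes each value $c$ finitely often on $\Gamma$. If $v(s)=c$, let $t\in(s,s+|\Gamma|]$ be the next point with $v(t)=c$. By Rolle's theorem $v'$ has a zero in $(s,t)$, so $|v'(s)|\le\int_s^t|v''|$. Summing over one period gives
\begin{equation}\label{rolle}
\sum_{s:\,v(s)=c}|v'(s)|\le\|v''\|_{L^1(\Gamma)} .
\end{equation}

Put $K=P_h\Phi(v)-\Phi(P_hv)$. If $\Phi$ is affine on $v(\Gamma^i)$, then $K=0$ on $\Gamma^i$. Otherwise there is $s_i\in\Gamma^i$ such that $v(s_i)$ is one of the two breakpoints of $\Phi$. Both terms of $K$ lie in the interval $\Phi(v(\Gamma^i))$, whose length is at most $Ch\sup_{\Gamma^i}|v'|$. Therefore
\[
\int_{\Gamma^i}|K|\le Ch^2\Big(|v'(s_i)|+\int_{\Gamma^i}|v''|\Big).
\]
The points $s_i$ are distinct, so \eqref{rolle} yields $\|K\|_{L^1(\Gamma)}\le Ch^2\|v''\|_{L^1(\Gamma)}$. Since $P_h$ is an orthogonal projection,
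\[
\langle\Phi(v)-\Phi(P_hv),z\rangle=\langle\Phi(v)-P_h\Phi(v),z-P_hz\rangle+\langle K,z\rangle .
\]
By Poincar\'e's inequality on each arc, the first term is at most $Ch^2\|v'\|_\Gamma\|z'\|_\Gamma$ in modulus. Using $H^1(\Gamma)\subset L^\infty(\Gamma)$ for the second, we obtain
\begin{equation}\label{smooth}
|\langle\Phi(v)-\Phi(P_hv),z\rangle|\le Ch^2\|v\|_{H^2(\Gamma)}\|z\|_{H^1(\Gamma)} .
\end{equation}
This is trivially true for constant $v$ as well.

For general $v$, let $v_0$ be the sum of its Fourier modes with index $|k|\le1/h$. By Parseval's identity,
\[
\|v-v_0\|_\Gamma+h^2\|v_0\|_{H^2(\Gamma)}\le Ch^{3/2}\|v\|_{H^{3/2}(\Gamma)} .
\]
The map $v\mapsto\Phi(v)-\Phi(P_hv)$ has Lipschitz constant at most $2/\alpha$ on $L^2(\Gamma)$. Hence the lemma follows from \eqref{smooth} applied to $v_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\sigma=y_{\sigma w}$ and
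\[
e=y_h^*-y^*,\qquad z=Ae,\qquad z_h=A_he,\qquad r_h=A_h(y^*-y_d).
\]
Then $p_h^*=r_h+z_h$, and $r_h$ is the Galerkin approximation of $p^*$. We have $\|e\|^2=a(q_h^*,z_h)+(\sigma,e)-a(y^*,z)$. The state equations \eqref{state} and \eqref{dstate} turn this into
\begin{equation}\label{identity}
\|e\|^2=(f,z_h-z)+\big\{(\sigma,e)-a(\sigma,z_h)\big\}+\langle u_h^*,z_h\rangle_{\Gamma_h}-\langle u^*,z\rangle .
\end{equation}

Since $\Phi$ is nonincreasing, $\Phi(s+t)\,t\le\Phi(s)\,t$ for all real $s$ and $t$. Apply this on each arc with $s=P_h\hat r_h$ and $t=P_h\hat z_h$, and write $\xi_h=\Phi(P_h\hat r_h)$. The functions $\tau_h$, $\hat u_h^*$ and $\xi_h$ are constant on each arc, so \eqref{dopt} gives
\[
\langle u_h^*,z_h\rangle_{\Gamma_h}=\langle\tau_h\hat u_h^*,P_h\hat z_h\rangle\le\langle\tau_h\xi_h,P_h\hat z_h\rangle=\langle\xi_h,\tau_h\hat z_h\rangle .
\]
This removes the discrete control from \eqref{identity}. With $u^*=\Phi(p^*)$ we arrive at
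\begin{align*}
\|e\|^2\le{}&(f,z_h-z)+\big\{(\sigma,e)-a(\sigma,z_h)\big\}+\langle\xi_h,\tau_h\hat z_h-z\rangle\\
&+\langle\xi_h-\Phi(P_hp^*),z\rangle+\langle\Phi(P_hp^*)-\Phi(p^*),z\rangle .
\end{align*}

The first term is at most $Ch^2\|f\|\,\|e\|$ by \eqref{fe1}. The second is at most $Ch^{3/2}\|w\|_{H^1(\Gamma)}\|e\|$ by Lemma~\ref{lem:sigma}. Next, \eqref{reg2}, \eqref{apriori}, \eqref{geom} and \eqref{fe2} give
\begin{gather*}
\|z\|_{H^1(\Gamma)}\le C\|e\|,\qquad \|\tau_h\hat z_h-z\|_\Gamma\le Ch^{3/2}\|e\|,\\
\|\xi_h\|_\Gamma\le\|u^*\|_\Gamma+\alpha^{-1}\|P_h\hat r_h-p^*\|_\Gamma\le CM,\\
\|\xi_h-\Phi(P_hp^*)\|_\Gamma\le\alpha^{-1}\|\hat r_h-p^*\|_\Gamma\le Ch^{3/2}M .
\end{gather*}
So the third and fourth terms are at most $Ch^{3/2}M\|e\|$. The same bound holds for the fifth by Lemma~\ref{lem:rolle} and \eqref{apriori}. Hence
\[
\|e\|\le Ch^{3/2}\big(M+\|w\|_{H^1(\Gamma)}\big).
\]

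Finally, $p^*-p_h^*=(p^*-r_h)-z_h$ and $\|z_h\|_{H^1(\Omega)}\le C\|e\|$. Lemma~\ref{lem:fe} and the trace theorem give
\[
\|p^*-p_h^*\|+\|p^*-p_h^*\|_\Gamma\le Ch^{3/2}M+C\|e\| .
\]
Together with $\|u^*-\tilde u_h^*\|_\Gamma\le\alpha^{-1}\|p^*-p_h^*\|_\Gamma$, this proves \eqref{main}. For $w=u^*$ we have $\|w\|_{H^1(\Gamma)}\le CM$ by \eqref{apriori}.
\end{proof}

\noindent\textbf{Remark 2.} Variational discretization, treated in \cite[Theorem 4.7]{ZIL}, drops the requirement that the controls be piecewise constant. The proof above then applies with $P_h$ replaced by the identity, and the fifth term vanishes. In this case
\[
\|u^*-\hat u_h^*\|_\Gamma\le\alpha^{-1}\big(\|p^*-\hat r_h\|_\Gamma+\|\hat z_h\|_\Gamma\big)\le Ch^{3/2}M+C\|e\|,
\]
so the discrete control itself obeys the bound in \eqref{main}. If the control integrals are taken over $\Gamma$ instead of $\Gamma_h$, omit the hats and put $\tau_h=1$.

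\section{Conclusion}\label{sec:con}

The $h^{3/2}$ estimates of \cite{ZIL} follow from the identity \eqref{identity}, the monotonicity of $\Phi$ and the crossing inequality \eqref{rolle}. The proof never compares the discrete control with an interpolant of the exact one, and it uses elliptic regularity only for homogeneous jump conditions. For the scheme of Section~\ref{sec:num}, it also shows that these rates require no assumption on the kinks, no H\"older continuity of $y_d$ and no $H^3$ regularity of the lifted control. They remain valid if the correction function is left out.

\appendix
\section{The approximation property of the IFE space}

Property \eqref{approx} does not involve the control problem, and \cite{ZIL} quotes it from \cite{GLL}. We verify it here under the piecewise $H^2$ regularity \eqref{reg}. The comparison with interpolants of Sobolev extensions follows \cite{JWCL}.

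Let $N_\varepsilon=\{|d|<\varepsilon\}$ and fix a small $\rho>0$. Integration along normals gives the strip inequalities (cf.\ \cite[Lemma 2]{JWCL}): for $\varepsilon\le\rho$,
\begin{equation}\label{strip}
\|v\|_{L^2(N_\varepsilon)}\le C\varepsilon^{1/2}\|v\|_{H^1(N_\rho)},
\end{equation}
and $\varepsilon^{1/2}$ may be replaced by $\varepsilon$ if $v|_\Gamma=0$.

Let $z=Ag$. Take bounded extensions $z^\pm\in H^2(\mathbb R^2)$ of $z|_{\Omega^\pm}$ and put $\ell^\pm=I_hz^\pm$. Let $\kappa=\beta^-/\beta^+-1>-1$ and $B(\nu)=I+\kappa\nu\nu^{\mathsf T}$. By the jump conditions, $F=\nabla z^+-B(\nabla d)\nabla z^-$ has zero trace on $\Gamma$. For interface elements $T$ put
\[
\eta_T=\|z^+\|_{H^2(T)}+\|z^-\|_{H^2(T)}+h^{-1}\|F\|_{L^2(T)} .
\]
The second strip inequality and \eqref{reg} give $\sum_T\eta_T^2\le C\|g\|^2$.

\emph{Step 1: local stability.} Let $D$ be an endpoint of the chord in $T$, let $\nu$ be its unit normal pointing into $T^+$, and put $d_T(x)=\nu\cdot(x-D)$. A local IFE function with affine pieces $\phi^\pm$ has the form $\phi=\phi^-+\kappa(\nu\cdot\nabla\phi^-)\max(d_T,0)$. Thus $\nabla\phi^+=B(\nu)\nabla\phi^-$ and
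\[
\nabla I_h\phi=\nabla\phi^-+\kappa(\nu\cdot\nabla\phi^-)\,m,\qquad m=\nabla I_h\max(d_T,0),\qquad |m|\le C .
\]
For affine $v$ and $\tilde v$ with vertex values $v_i$ and $\tilde v_i$, we have $\nabla v\cdot\nabla\tilde v=\sum_{i<j}\omega_{ij}(v_i-v_j)(\tilde v_i-\tilde v_j)$. Here $\omega_{ij}=-\nabla\lambda_i\cdot\nabla\lambda_j\ge0$, because $T$ has no obtuse angle. As $\max(\cdot,0)$ is nondecreasing and $1$-Lipschitz, it follows that $0\le\nu\cdot m\le|\nu|^2=1$. Hence $1+\kappa\,\nu\cdot m\ge\min(1,1+\kappa)>0$. Solving the displayed equation, first for $\nu\cdot\nabla\phi^-$ and then for $\nabla\phi^-$, gives $|\nabla\phi^\pm|\le C|\nabla I_h\phi|$.

\emph{Step 2: local interpolation.} Let $\phi_T$ be the local IFE function with the vertex values of $z$, and let $\psi$ be the one with $\psi^-=\ell^-$. On $T$ we have $|B(\nu)-B(\nabla d)|\le Ch$. Standard interpolation estimates then show that the constant vector $\nabla(\psi^+-\ell^+)=B(\nu)\nabla\ell^--\nabla\ell^+$ has $L^2(T)$ norm at most $Ch\eta_T$, and so length at most $C\eta_T$. Since $z^+(D)=z^-(D)$, also $|(\psi^+-\ell^+)(D)|=|(\ell^--\ell^+)(D)|\le Ch\eta_T$. The vertex values of $\phi_T-\psi$ are therefore $O(h\eta_T)$, and Step 1 yields
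\begin{equation}\label{local}
|\nabla(\phi_T^\pm-\ell^\pm)|\le C\eta_T .
\end{equation}

\emph{Step 3: averaging.} Let $v_h\in H_h$ have the vertex values of $z$. Let $\bar\eta_T$ be the sum of $\eta_{T'}$ over $T$ and the adjacent interface elements. Consider a crossing point $D$ on an edge with endpoints $V^\pm\in\Omega^\pm$, shared by $T$ and $T'$. The functions $\phi_T^\pm$ and $\phi_{T'}^\pm$ agree with $\ell^\pm$ at $V^\pm$, and $\ell^\pm$ is continuous across the edge. By \eqref{local}, the function $\delta=v_h-\phi_T$ satisfies
\[
|\delta(D)|=\tfrac12|\phi_T(D)-\phi_{T'}(D)|\le C\bar\eta_T\min_\pm|D-V^\pm| .
\]
By shape regularity, this minimum is at most $C$ times the distance from $D$ to the other two edges of $T$. Also, $\delta$ vanishes at the vertices of $T$. So its slope along every side of every subtriangle is at most $C\bar\eta_T$. Each subtriangle has an angle bounded away from $0$ and $\pi$, whence $|\nabla\delta|\le C\bar\eta_T$. With \eqref{local} we get $|\nabla(v_h-\ell^\pm)|\le C\bar\eta_T$ on $T^\pm$.

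Let $\Omega_h^\pm$ be the two parts into which $\Gamma_h$ divides $\Omega$. On the non-interface elements of $\Omega_h^\pm$ we have $v_h=\ell^\pm$. Summing over all elements gives $\|\nabla(v_h-z^\pm)\|_{L^2(\Omega_h^\pm)}\le Ch\|g\|$. Finally, $z=z^\pm$ on $\Omega_h^\pm$ outside $N_{Ch^2}$, and $\|\nabla z^\pm\|_{L^2(N_{Ch^2})}\le Ch\|g\|$ by \eqref{strip}. Thus $\|\nabla(z-v_h)\|\le Ch\|g\|$, and Poincar\'e's inequality gives \eqref{approx}.\hfill$\square$

\end{document}
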